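# Monogamy and maximal rates of experimental evidence against local realism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evidence that a Bell test can collect per trial is measured by its optimal confidence-gain rate. We prove that the rate of a two-party quantum experiment is at most the mutual information between one party's outcome and the other party's system, conditioned on the setting and on any further system. Consequently, if a party with $d$ outcomes is tested against any number of partners in the same trials, the rates sum to at most $\log_2 d$. Every division of this total can be approached. We also prove that a quantum test with $l$ parties and $d$ outcomes per party has rate at most $(l/2)\log_2 d$, and that this is attained up to $O(l\log\log d)$ for large $d$. The upper bounds hold for all finite dimensions, numbers of settings, and joint-setting distributions, and they extend to entanglement tests. The matching constructions use correlated settings and large dimensions.

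## I. Introduction

A Bell test [1] is convincing to the extent that its data are improbable under every model obeying local realism (LR). For a stable source that violates LR, the best valid $p$-value falls exponentially with the number of trials. The exponent, called the optimal confidence-gain rate, is the statistical strength of van Dam, Gill, and Grünwald [2]. Zhang, Glancy, and Knill showed that it is reached by a prediction-based-ratio (PBR) protocol, which stays valid when the LR model has memory [3]. They then gave a simplified protocol that handles any numbers of parties, settings, and outcomes, and that also applies to entanglement tests [4].

Once every configuration can be analyzed, one wants to know how much evidence a configuration can contain. Two questions arise with more than two parties. Can one party's record serve as evidence in many tests at once, each with a different partner? And how large can the rate of a single many-party test be? In a device-independent experiment the dimension is unknown, so the answers should not involve it.

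The first question concerns monogamy. Known relations treat particular Bell inequalities [5], or require as many partners as settings [6]. Entropic methods are more general. Work of Brandão, Christandl, and Yard [7] and of Li and Winter [8] bounds the total rate in terms of the dimension. The argument of Brandão and Harrow [9] bounds it in terms of the number of outcomes, provided that the settings are independent. They conjectured a version of their de Finetti theorem without this proviso. Kaur *et al.* [10] used conditional mutual information to quantify steering and proved faithfulness, with bounds that depend on the number of settings. Recent de Finetti theorems for larger classes of measurements [11] have dimension-dependent errors. For the second question, there are numerical results for small configurations [2, 12] and the elementary upper bound $(l-1)\log_2 d$.

Here we answer the first question exactly and the second to leading order in $d$. As in Ref. [4], the joint-setting distribution is known but otherwise arbitrary. First, we bound the gain rate by a conditional mutual information, with constant one and no error term. Second, we deduce that the rates a party can share with its partners fill precisely the simplex $\sum_i S_i\le\log_2 d$, up to closure. Third, we show that a many-party test gives at most half a bit of evidence per outcome bit, and that the factor one half is optimal for every number of parties.

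The upper bounds exploit the validity of PBRs under memory. From a PBR we build a map that preserves separability and does not increase the trace of separable operators. Iterating it $N$ times multiplies the quantity of interest by $N$, while the dimension enters only once and so drops out.

## II. Preliminaries

There are $l$ parties with finitely many settings and outcomes. At each trial the joint setting $x=(x_1,\ldots,x_l)$ is drawn from a known distribution $\mu$, independently of the source. The distribution $\mu$ need not be a product. Party $i$ receives $x_i$ and reports $a_i$. In a *quantum experiment*,
$$
q(a|x)=\operatorname{tr}\big[\rho\,(M^{x_1}_{1,a_1}\otimes\cdots\otimes M^{x_l}_{l,a_l})\big],
$$
where $\rho$ is a state on a tensor product of spaces of arbitrary finite dimension and each $M_i^{x_i}$ is a positive-operator-valued measure (POVM). An LR model $p(a|x)$ is a mixture of deterministic assignments $a_i=a_i(x_i)$. We write $\langle\cdot\rangle_q$ for the expectation under $\mu(x)q(a|x)$. Entropies are in bits unless stated otherwise.

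A PBR is a function $R(a,x)\ge0$ with $\langle R\rangle_p\le1$ for all LR models. The optimal gain rate for independent trials distributed according to $q$ is [3]
$$
S_q=\min_{p\in\mathrm{LR}}\Big\langle\log_2\frac qp\Big\rangle_q=\sup_{R}\,\langle\log_2R\rangle_q, \tag{1}
$$
where the supremum is over strictly positive PBRs.

To see the second equality, note that Jensen's inequality bounds every $\langle\log_2R\rangle_q$ by the minimum. Conversely, first-order optimality of a minimizer $p^*$ says that $q/p^*$, set to zero where $q=0$, is a PBR. Mixing it with the constant $1$ makes it positive at arbitrarily small cost.

In an entanglement test the measurements are trusted, and the null hypothesis consists of the distributions they produce on separable states. We denote the resulting rate by $S_q^{\rm sep}$. Equation (1) holds for this hypothesis by the same argument, and $S_q\le S_q^{\rm sep}$.

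## III. Limits on gain rates

### A. A bound from conditional mutual information

Let Alice and Bob hold the systems $\mathsf A$ and $\mathsf B$ of a state $\rho_{\mathsf{ABE}}$. Their settings are $X,Y$ and their outcomes are $A,B$. After Alice's measurement and before Bob's, consider
$$
I(A:\mathsf B|\mathsf EX)=H(A|\mathsf EX)-H(A|\mathsf{BE}X).
$$

**Theorem 1.** *For every two-party quantum experiment and every finite-dimensional extension $\rho_{\mathsf{ABE}}$ of its state,*
$$
S_q\le S_q^{\rm sep}\le I(A:\mathsf B|\mathsf EX). \tag{2}
$$

If $\mathsf E$ is classical, it can serve as the hidden variable and Eq. (2) is immediate. If $\mathsf E$ is quantum, the best way to read it depends on $X$, which a hidden variable must not do. The theorem says that one separable state nevertheless does as well for all the settings together. The proof is in App. 1.

### B. One party with many partners

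Suppose that Alice and $k$ partners take part in the same trials. Let $S_i$ be the optimal gain rate for the record of Alice and partner $i$.

**Theorem 2.** *In every quantum experiment in which Alice's measurements have at most $d$ outcomes,*
$$
\sum_{i=1}^kS_i\le H(A|X)\le\log_2d. \tag{3}
$$
*Conversely, let $g_1,\ldots,g_k\ge0$ satisfy $\sum_ig_i<\log_2d$. Then some such experiment has $S_i\ge g_i$ for all $i$. It uses correlated settings, with no restriction on the dimensions or on the partners' numbers of outcomes.*

To prove Eq. (3), apply Theorem 1 to partner $i$ with $\mathsf E=\mathsf B_1\cdots\mathsf B_{i-1}$. The chain rule gives
$$
\sum_iS_i\le\sum_iI(A:\mathsf B_i|\mathsf B_1\cdots\mathsf B_{i-1}X)=I(A:\mathsf B_1\cdots\mathsf B_k|X).
$$
Since $A$ is classical, this is at most $H(A|X)$. The converse is proved in App. 2.

Thus a detector that reports one bit per trial supports at most one bit of evidence per trial, summed over all its pairwise tests.

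### C. Many parties in one test

Let $S_{\max}(l,d)$ be the supremum of $S_q$ over quantum experiments with $l$ parties and at most $d$ outcomes per measurement. The dimensions, numbers of settings, and joint-setting distribution are unrestricted.

**Theorem 3.** *Every $l$-party quantum experiment satisfies*
$$
S_q\le\frac12\sum_{i=1}^lH(A_i|X_i). \tag{4}
$$
*There is a universal constant $C$ such that for all $l,d\ge2$,*
$$
\frac l2\log_2d-3l\log_2\log_2d-Cl\;\le\;S_{\max}(l,d)\;\le\;\frac l2\log_2d. \tag{5}
$$

In App. 3 we show that for every quantum experiment there is an LR model $p$ with
$$
p(a|x)\ge q(a|x)^2\quad\text{for all }a,x. \tag{6}
$$
The exponent does not depend on $l$. The product $\prod_iq_i$ of the single-party marginals is also an LR model, and
$$
\tfrac12\Big(p+\prod_iq_i\Big)\ge q\prod_i\sqrt{q_i}.
$$
Inserting this mixture into Eq. (1) proves Eq. (4). The lower bound in Eq. (5) is proved in App. 4.

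The upper bound also holds for finite data. Averaging $p$ with the uniform distribution gives an LR model that is everywhere at least $d^{-l/2}q$. Suppose that each trial, conditioned on the past, is a quantum experiment. Choosing such an LR model at each trial gives an LR model with memory, under which every event has at least $d^{-Nl/2}$ times its quantum probability. Hence any $N$-trial $p$-value $p_N$ that is valid under memory obeys
$$
\mathrm{Prob}_{\rm QM}\big(p_N\le\delta\,d^{-Nl/2}\big)\le\delta .
$$

The rate $S_q$ is lower semicontinuous in $q$, and outcome entropies are continuous. Equations (3) and (4) therefore hold also for limits of quantum experiments, which include tensor products of infinite-dimensional systems.

## IV. Comparison with earlier bounds

Li and Winter's inequality [8] implies $S_q^{\rm sep}\le I(\mathsf A:\mathsf B|\mathsf E)$, and hence $\sum_iS_i\le2\log_2\dim\mathsf A$. By data processing, the right side of Eq. (2) is never larger than $I(\mathsf A:\mathsf B|\mathsf E)$. It is also at most $\log_2d$ in every dimension. Applying their inequality after Alice's measurement gives nothing, because the measured state is already separable.

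For independent settings, Eq. (3) follows from the argument of Ref. [9], which uses only no-signaling: the other partners' results serve as the hidden variable. For general settings, Eq. (3) is a property of quantum theory, and no-signaling gives no bound independent of $k$.

To see this, we use a result of Grigoriev and Schoenebeck [13]. For every $r$, there is a system of three-variable equations modulo $2$ with two properties. No assignment satisfies more than $3/5$ of the equations. Yet there are distributions on the assignments to each set of at most $r$ variables that have consistent marginals and satisfy all equations inside the set.

Take $r=3k+1$. Ask each partner for a solution of an equation, and ask Alice for the value of a variable. The local distributions define a no-signaling behavior. Now give all partners the same random equation and give Alice a random variable in it. Each partner solves the equation and agrees with Alice with certainty, whereas an LR model does so with probability at most $13/15$. Hence $\sum_iS_i\ge k\log_2(15/13)$, although Alice reports a single bit.

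Theorem 3 also bears on large Bell violations. The model of Sec. III C shows that in an $l$-player game with $d$ answers per player, entanglement raises the winning probability by a factor of at most $d^{l/2}$. For $l=2$, the Khot–Vishnoi game reaches a factor of order $d/\log^2d$, using a quantum strategy that rarely wins [14]. The games of App. 4 reach the exponent $l/2$ for every $l$, using strategies that almost always win.

Our constructions need only one Bell inequality per test, so the simplified PBR protocol [4] achieves their rates. We do not determine the maximal rates when the settings must be independent.

## V. Extensions

Because Theorem 1 bounds $S_q^{\rm sep}$, Eq. (3) holds for entanglement tests. So does Eq. (4), with fully separable states as the null hypothesis, because both models used in its proof come from such states.

A state $\rho_{\mathsf{AB}}$ is *$k$-extendible* if it is the marginal on every pair $\mathsf{AB}_i$ of some state on $\mathsf{AB}_1\cdots\mathsf B_k$. Separable states are $k$-extendible for all $k$. Let $S_q^{(k)}\le S_q^{\rm sep}$ be the optimal gain rate against $k$-extendible states.

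**Corollary 4.** *Let $d\ge2$, and let all dimensions be finite.*

*(i) For every $k$-extendible state $\rho$ there is one separable state $\sigma$ with the following property. For every $d$-outcome measurement on $\mathsf A$ and every measurement on $\mathsf B$, the Kullback–Leibler divergence from the outcome distribution of $\rho$ to that of $\sigma$ is at most $(\log_2d)/k$.*

*(ii) Let $0<\epsilon\le1$ and $k\ge(5/\epsilon)^6d^2\ln d$. Every two-party quantum experiment in which Alice has at most $d$ outcomes satisfies $S_q^{(k)}\ge S_q^{\rm sep}-\epsilon$.*

The proof is in App. 5. By Pinsker's inequality, part (i) gives $\ell_1$ error at most $\sqrt{2\ln d/k}$. This is the strengthening conjectured in Ref. [9], in the case where Alice's operations are measurements.

Part (ii) concerns the entanglement tests proposed in Ref. [4]. Minimizing the divergence over level $k$ of the symmetric-extension hierarchy [15] yields a PBR that is valid against separable states and has gain rate $S_q^{(k)}$. For fixed $d$ and $\epsilon$, a PBR within $\epsilon$ of optimal is therefore obtained from a convex program whose size is polynomial in the dimensions and in the number of possible trial results.

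## Appendix

### 1. Proof of Theorem 1

The theorem follows from an operator inequality. Its proof uses complex interpolation with rotated recovery maps, a method developed in Ref. [16]. Repeated application of a recovery map was used by Li and Winter [17] to construct extensions. Here the repetition takes place inside the interpolated function, interleaved with the PBR.

**Lemma 1.** *Let $\rho$ be a state on a finite-dimensional system $\mathsf{ABE}$. Let $\{M_j\}$ be a finite POVM on $\mathsf A$ with outcome $J$, and let $Q_j$ be positive definite operators on $\mathsf B$. Put*
$$
\beta=\max_{\alpha,\phi}\sum_j\operatorname{tr}(\alpha M_j)\operatorname{tr}(\phi Q_j),
$$
*where $\alpha$ and $\phi$ range over the states of $\mathsf A$ and $\mathsf B$. Then*
$$
\sum_j\operatorname{tr}\big[\rho_{\mathsf{AB}}(M_j\otimes\log_2Q_j)\big]\le\log_2\beta+I(J:\mathsf B|\mathsf E). \tag{7}
$$

*Proof.* We use natural logarithms throughout this proof, and write $g$ for the left side and $I$ for the conditional mutual information. Discard any zero $M_j$. By continuity we may assume $\rho>0$. The operators
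$$
\omega_j=\operatorname{tr}_{\mathsf A}[(M_j\otimes\mathbb 1)\rho],\qquad\omega=\sum_j\omega_j,\qquad\tau_j=\operatorname{tr}_{\mathsf B}\omega_j,\qquad\tau=\sum_j\tau_j
$$
are then positive definite. For complex $z$, define operators on $\mathsf{BE}$ by
$$
L_j(z)=Q_j^{z/2}\otimes\tau_j^{z/2}\tau^{-z/2},\qquad K_j(z)=\omega^{-(1-z)/2}\omega_j^{(1-z)/2},\qquad V_j=\omega_j^{1/2}\omega^{-1/2}.
$$
Fix an integer $N\ge1$ and set
$$
\mathcal T_z(W)=\sum_jL_j(z)\,W\,K_j(z)V_j,\qquad f(z)=\operatorname{tr}\big[\omega^{1/2}\,\mathcal T_z^N(\omega^{1/2})\big].
$$
The function $f$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$.

Since $\sum_jV_j^\dagger V_j=\mathbb 1$, the block column $V=(V_j)_j$ satisfies $VV^\dagger\le\mathbb 1$. Writing $\mathcal T_z(W)$ as a block row times $V$ gives
$$
\mathcal T_z(W)\,\mathcal T_z(W)^\dagger\le\sum_jL_jWK_jK_j^\dagger W^\dagger L_j^\dagger. \tag{8}
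$$

*The point $z=0$.* We have $L_j(0)=\mathbb 1$ and $\sum_jK_j(0)V_j=\mathbb 1$. So $\mathcal T_0$ is the identity map and $f(0)=1$. The derivatives are
$$
L_j'(0)=\tfrac12(\ln Q_j+\ln\tau_j-\ln\tau),\qquad K_j'(0)=\tfrac12\,\omega^{-1/2}(\ln\omega-\ln\omega_j)\,\omega_j^{1/2}.
$$
The product rule gives
$$
f'(0)=\frac N2\sum_j\operatorname{tr}\big[\omega_j(\ln Q_j+\ln\tau_j-\ln\tau+\ln\omega-\ln\omega_j)\big]=\frac N2(g-I), \tag{9}
$$
because $I=H(J\mathsf E)-H(\mathsf E)+H(\mathsf{BE})-H(J\mathsf{BE})$.

*The line $\operatorname{Re}z=0$.* Here each $L_j$ is unitary, and
$$
\sum_jK_jK_j^\dagger=\omega^{-(1-z)/2}\,\omega\,\omega^{-(1-\bar z)/2}=\mathbb 1 .
$$
Taking the trace of Eq. (8) shows that $\mathcal T_z$ is a contraction in the Hilbert–Schmidt norm. As $\omega^{1/2}$ has norm one, $|f(z)|\le1$.

*The line $\operatorname{Re}z=1$.* Here each $K_j$ is unitary. The right side of Eq. (8) is therefore $\Phi(WW^\dagger)$, where $\Phi(Z)=\sum_jL_jZL_j^\dagger$ is a positive map. The Cauchy–Schwarz inequality, $N$ applications of Eq. (8), and $\omega\le\mathbb 1$ give
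$$
|f(z)|^2\le\operatorname{tr}\Phi^N(\omega)\le\operatorname{tr}\Phi^N(\mathbb 1).
$$

Each $L_j$ is a product operator, so $\Phi$ preserves the cone of separable operators on $\mathsf B\otimes\mathsf E$. For a product state $\phi\otimes\chi$, put
$$
\tilde\chi=\tau^{-z/2}\chi\,\tau^{-\bar z/2},\qquad\alpha=\operatorname{tr}_{\mathsf E}[\rho_{\mathsf{AE}}(\mathbb 1\otimes\tilde\chi)].
$$
Then $\alpha\ge0$ and $\operatorname{tr}\alpha=\operatorname{tr}(\tau\tilde\chi)=1$. Consequently
$$
\operatorname{tr}\Phi(\phi\otimes\chi)=\sum_j\operatorname{tr}(\phi Q_j)\operatorname{tr}(\tau_j\tilde\chi)=\sum_j\operatorname{tr}(\phi Q_j)\operatorname{tr}(\alpha M_j)\le\beta .
$$
Thus $\Phi$ multiplies the trace of any separable operator by at most $\beta$. The identity is separable and has trace $\Delta=\dim\mathsf{BE}$, so $|f(z)|^2\le\Delta\beta^N$.

*Conclusion.* Hadamard's three-lines theorem gives $|f(\theta)|\le(\Delta\beta^N)^{\theta/2}$ for $0\le\theta\le1$. Both sides equal $1$ at $\theta=0$. Comparing their right derivatives there and using Eq. (9), we obtain
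$$
g-I\le\ln\beta+\frac{\ln\Delta}N .
$$
Let $N\to\infty$. ∎

To deduce the theorem, let $M_a^x$ and $P_b^y$ be the two parties' POVMs. Let $R>0$ have expectation at most $1$ on every separable state. For $j=(x,a)$ with $\mu(x)>0$, set
$$
M_j=\mu(x)M_a^x,\qquad Q_j=\sum_{y,b}\mu(y|x)\,R(a,b,x,y)\,P_b^y .
$$
Then $Q_j>0$ and $\beta\le1$. The operators $\mu(y|x)P_b^y$ form a POVM, so the operator Jensen inequality for the logarithm gives
$$
\sum_{y,b}\mu(y|x)\,P_b^y\log_2R(a,b,x,y)\le\log_2Q_j .
$$
Lemma 1 now yields $\langle\log_2R\rangle_q\le I(XA:\mathsf B|\mathsf E)$. Since $X$ is independent of $\mathsf{BE}$, the right side equals $I(A:\mathsf B|\mathsf EX)$. Taking the supremum over $R$ proves Theorem 1. ∎

### 2. Attaining the monogamy bound

We start from the magic-square game [18]. Bob receives a random row or column and fills it with bits of a prescribed parity. Alice receives a random cell of that line and must report the same bit as Bob. A quantum strategy wins with certainty, and no LR model does.

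Play $r$ copies in parallel, with questions $x,y$. Bob's answer $b$ determines Alice's only winning answer $\pi_{xy}(b)\in U=\{0,1\}^r$. By Raz's parallel repetition theorem [19], the largest LR probability $\nu_r$ of winning all copies tends to zero as $r\to\infty$.

We shorten Alice's answer by hashing, in the manner of Goldreich and Levin [20]. Her setting is $(x,h)$, where $h:U\to\{1,\ldots,d\}$ is an independent, uniformly random function. All partners receive $y$.

Choose probabilities $w_i>g_i/\log_2d$ with sum one. With probability $w_i$, the source gives the game's entangled state to Alice and partner $i$, and includes the label $i$ in every party's system. Alice obtains her answer $u$ and reports $a=h(u)$. Partner $i$ reports $b$, and the other partners report a symbol $\bot$.

For each pair, define
$$
\tilde R=\begin{cases}1,&b=\bot,\\ d\cdot\mathbf 1[a=h(\pi_{xy}(b))],&b\ne\bot.\end{cases}
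$$
For pair $i$ in the quantum experiment, $\langle\log_2\tilde R\rangle_q=w_i\log_2d$.

Now fix a deterministic LR model $a(x,h)$, $b(y)$, and put
$$
e_x(u)=\mathrm{Prob}_h[a(x,h)=h(u)]-1/d .
$$
Let $v_c\in\mathbb R^d$ be the $c$-th basis vector minus $(1/d,\ldots,1/d)$. The functions $h\mapsto v_{h(u)}$, for $u\in U$, are orthogonal in $L^2$ and have norm at most one. Their inner products with $h\mapsto v_{a(x,h)}$ are the numbers $e_x(u)$. Bessel's inequality gives $\sum_ue_x(u)^2\le1$.

In the repeated game, Alice can therefore give each answer $u$ with probability at least $e_x(u)^2$, while Bob answers $b(y)$ whenever it is not $\bot$. It follows that
$$
\mathbb E\big[\mathbf 1[b\ne\bot]\,e_x(\pi_{xy}(b))^2\big]\le\nu_r .
$$
By the Cauchy–Schwarz inequality,
$$
\langle\tilde R\rangle_{\rm LR}=1+d\,\mathbb E\big[\mathbf 1[b\ne\bot]\,e_x(\pi_{xy}(b))\big]\le1+d\sqrt{\nu_r}.
$$
So $\tilde R/(1+d\sqrt{\nu_r})$ is a PBR, and $S_i\ge w_i\log_2d-\log_2(1+d\sqrt{\nu_r})$. For large $r$, this is at least $g_i$ for every $i$. ∎

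### 3. Proof of $p\ge q^2$

By giving a purifying system to party 1, we may assume that the state is pure, $\psi=|\psi\rangle\langle\psi|$. Write $P_{ax}=\bigotimes_iM^{x_i}_{i,a_i}$. Fix weights $w(a,x)\ge0$ and define
$$
\Phi(Z)=\sum_{a,x}w(a,x)P_{ax}^{1/2}ZP_{ax}^{1/2},\qquad\beta=\max_\sigma\sum_{a,x}w(a,x)\operatorname{tr}(\sigma P_{ax}),
$$
where $\sigma$ ranges over fully separable states.

Each $P_{ax}^{1/2}$ is a product operator. Hence $\Phi$ preserves full separability and multiplies the trace of a fully separable operator by at most $\beta$. In particular, $\operatorname{tr}\Phi^N(\mathbb 1)\le\Delta\beta^N$, where $\Delta$ is now the total dimension.

The map $\Phi$ is self-adjoint for the Hilbert–Schmidt inner product, in which $\psi$ is a unit vector. For even $N$, Jensen's inequality gives
$$
\big(\operatorname{tr}[\psi\,\Phi(\psi)]\big)^N\le\operatorname{tr}[\psi\,\Phi^N(\psi)]\le\operatorname{tr}\Phi^N(\mathbb 1)\le\Delta\beta^N .
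$$
Take $N$-th roots and let $N\to\infty$. Since $P_{ax}^{1/2}\ge P_{ax}$,
$$
\sum_{a,x}w(a,x)\,q(a|x)^2\le\sum_{a,x}w(a,x)\langle\psi|P_{ax}^{1/2}|\psi\rangle^2=\operatorname{tr}[\psi\,\Phi(\psi)]\le\beta .
$$
This holds for every probability vector $w$. By the minimax theorem, one fully separable $\sigma$ satisfies $\operatorname{tr}(\sigma P_{ax})\ge q(a|x)^2$ for all $a,x$. Its outcome distribution is an LR model, which proves Eq. (6). ∎

### 4. Attaining the many-party bound

We adapt the long-code reduction of Khot, Kindler, Mossel, and O'Donnell [21], using two published results.

**(a) Unique games** [14]. A unique game is a distribution of triples $(x,y,\pi)$, where $\pi$ permutes $\{1,\ldots,n\}$. The players receive $x$ and $y$, and their answers $u,v$ win if $v=\pi(u)$. For every $\eta>0$, there is such a game that a finite-dimensional quantum strategy wins with probability at least $1-\eta$, and that LR models win with probability at most $\eta$.

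**(b) Gaussian bound** [22, Theorem 3.1]. Let $T$ be a symmetric Markov operator on $\mathbb Z_m$ whose nontrivial eigenvalues have modulus at most $\lambda<1$. For every $\epsilon>0$ there are $\delta>0$ and $\kappa$, independent of $n$, with the following property. If $F,G:\mathbb Z_m^n\to[0,1]$ have no coordinate whose degree-$\kappa$ influence is at least $\delta$ in both, then
$$
\mathbb E[F\cdot T^{\otimes n}G]\le(\mathbb EF\,\mathbb EG)^\gamma+\epsilon,\qquad\gamma=\frac1{1+\lambda}. \tag{10}
$$
Here we have bounded the Gaussian quadrant probability in Ref. [22] by hypercontractivity [23]. The degree-$\kappa$ influence of a coordinate is the squared Fourier weight on characters that involve it and at most $\kappa$ coordinates in all. For a $[0,1]$-valued function, these influences sum to at most $\kappa$.

*A sparse random walk.* We may assume $d\ge9$, since smaller $d$ are covered by the constant $C$. Put $m=\lfloor\sqrt d\rfloor$ and $\lambda=1/\ln m$.

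Following Ref. [24], choose $r=\lceil2\lambda^{-2}\ln(2m)\rceil$ independent uniform elements of $\mathbb Z_m$. Let $T$ add one of them at random, with a random sign. Each nontrivial eigenvalue of $T$ is an average of $r$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality and a union bound, some choice makes all their moduli at most $\lambda$. Fix this choice. The set $\Gamma$ of possible steps has size at most $2r=O(\ln^3m)$.

*A link between two parties.* Draw $(x,y,\pi)$ from the game in (a), and draw $h\in\mathbb Z_m^n$ uniformly. Obtain $h'(\pi(u))$ from $h(u)$ by one step of $T$, independently for each $u$. The two parties' settings are $(x,h-h(1))$ and $(y,h'-h'(1))$, and each reports an element of $\mathbb Z_m$.

Adding the offsets $h(1)$ and $h'(1)$ to the reports gives the *corrected outcomes*. The link is passed if their difference lies in $\Gamma$. Quantum parties obtain answers $u,v$ in the unique game and report $h(u)-h(1)$ and $h'(v)-h'(1)$. They pass with probability at least $1-\eta$.

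Suppose that $\eta\le\epsilon(\delta/\kappa)^2$. We claim that all families of functions $F_x,G_y:\mathbb Z_m^n\to[0,1]$ satisfy
$$
\mathbb E[F_x(h)G_y(h')]\le\mathbb E_{x,y}\big[(\mathbb EF_x)^\gamma(\mathbb EG_y)^\gamma\big]+2\epsilon. \tag{11}
$$
For each function, list its coordinates of degree-$\kappa$ influence at least $\delta$. Each list has at most $\kappa/\delta$ entries. Answering with a random list entry is an LR strategy for the unique game. So the probability that $\pi$ maps an entry of the first list into the second is at most $\eta(\kappa/\delta)^2\le\epsilon$. In all other cases Eq. (10) applies. This proves the claim.

*A ring of links.* Place $l$ independent links on a ring, with link $i$ joining parties $i$ and $i+1$ modulo $l$. Each party belongs to two links and has $m^2\le d$ outcomes. Quantum parties pass all links with probability at least $1-l\eta$.

Fix a deterministic LR model and values $c_1,\ldots,c_l\in\mathbb Z_m^2$. Let $F_i$ be the indicator that party $i$'s corrected outcomes equal $c_i$. That party's two offsets are uniform and independent of its setting. So for fixed unique-game questions, the mean of $F_i$ over its two tables is $m^{-2}$.

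Apply Eq. (11) to one link at a time, holding all other variables fixed. At each step, the two adjacent factors are averaged over their tables for that link and raised to the power $\gamma$. All factors stay in $[0,1]$, so each step costs at most $2\epsilon$. Each $F_i$ is processed twice, and concavity gives
$$
\big(\mathbb E_h(\mathbb E_{h'}F_i)^\gamma\big)^\gamma\le m^{-2\gamma^2}\le e^4m^{-2},
$$
where we used $\gamma^2\ge1-2\lambda$. With $\epsilon=m^{-2l}/(2l)$, we obtain $\mathbb E\prod_iF_i\le2(e^4m^{-2})^l$.

There are $(m|\Gamma|)^l$ passing tuples $(c_1,\ldots,c_l)$. Every LR model therefore passes all links with probability at most
$$
\nu=2\big(e^4|\Gamma|/m\big)^l .
$$

Let $W$ be the probability of passing all links as a function of the outcomes and settings, where the offsets are averaged conditionally on the settings. Then $R=\frac12(1+W/\nu)$ is a PBR. By concavity, $\log_2R\ge W\log_2(1+1/\nu)-1$. Since $\langle W\rangle_q\ge1-l\eta$, letting $\eta\to0$ gives
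$$
S_{\max}(l,d)\ge l\log_2\frac m{e^4|\Gamma|}-2 .
$$
With $m=\lfloor\sqrt d\rfloor$ and $|\Gamma|=O(\ln^3m)$, this is the lower bound in Eq. (5). ∎

### 5. Proof of Corollary 4

For part (i), take any finite family of measurement pairs and any distribution $\mu$ on it. Apply the entanglement version of Eq. (3) to the extension, giving all partners the same setting. This shows that $S_q^{\rm sep}\le(\log_2d)/k$.

Mixing separable states with weight $t>0$ of the maximally mixed state makes all divergences finite and continuous, at a cost of at most $-\log_2(1-t)$. The average divergence is convex in the state and linear in $\mu$. The minimax theorem, followed by $t\to0$, gives one separable state that meets the bound for every pair in the family. For each pair, the separable states meeting the bound form a compact set. The finite intersection property now gives (i).

For part (ii), let $p$ attain $S_q^{(k)}$ and put $t=\epsilon/5$. By (i) and Pinsker's inequality, some separable state has a distribution $p'$ with
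$$
\sum\mu\,(p-p')_+\le\sqrt{\frac{\ln d}{2k}}\le\frac{t^3}d .
$$
Let $q_A,q_B$ be the marginals of $q$. The distribution $p''=(1-t)p'+t\,q_Aq_B$ also comes from a separable state. On the support of $q$, put $w=(p-p')_+/(t\,q_Aq_B)$. Then
$$
\ln\frac p{p''}\le\ln\frac{1+w}{1-t}\le2t+\sqrt w .
$$
Since $q\le q_B$, we have $\langle w\,q_A\rangle_q\le t^2/d$. Also $\langle1/q_A\rangle_q\le d$. The Cauchy–Schwarz inequality gives $\langle\sqrt w\rangle_q\le t$. Hence
$$
S_q^{\rm sep}-S_q^{(k)}\le\Big\langle\log_2\frac p{p''}\Big\rangle_q\le\frac{3t}{\ln2}<\epsilon .\qquad∎
$$
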